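# EXACT RELATIONS BETWEEN RISK-AVERSE MODELS IN CONVEX MULTISTAGE STOCHASTIC OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex stochastic programs with finitely many stages, bounded decisions, and integrable costs having an integrable lower bound. At every stage, the remaining cost must be conditionally smaller than a benchmark in the increasing convex order. We prove that the problem has the same value and solutions as a nested penalty model with finite random weights if and only if its value is calm along one positive perturbation. Neither relatively complete recourse nor a truncation of the order is needed. The weights satisfy a sharp weak-type estimate, but they cannot always be chosen integrable. For calm problems in which the order is imposed on compact sets of thresholds or levels, the penalties can be replaced by utility, spectral risk, or distortion terms outside an event of arbitrarily small probability. Under relatively complete recourse no exceptional event is needed, and calmness is again necessary. These results extend the two-stage theorems of Dentcheva.

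2020 *Mathematics Subject Classification:* 90C15, 90C25, 90C46, 91B16.

*Key words:* stochastic dominance, multistage stochastic programming, utility functions, measures of risk, exact penalty, calmness.

## 1. Introduction

A stochastic-order constraint expresses risk aversion by comparing a random cost with a benchmark. Dentcheva [4, Theorems 4.2, 5.3, 6.3] related two-stage problems with such constraints to nested problems involving utility functions, coherent measures of risk, and distortions. On a general probability space, her theorems use three hypotheses:

- the order is imposed only on compact sets of thresholds or probability levels;
- some policy satisfies the order constraints strictly;
- every first-stage decision has a recourse satisfying the second-stage order constraint.

The last hypothesis, relatively complete recourse, prevents the second-stage risk constraint from excluding any first-stage decision. We determine what remains true without these hypotheses, for any finite horizon.

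Let $\mathcal F_1\subset\dots\subset\mathcal F_{T+1}$ be a complete filtration on $(\Omega,\mathcal F,P)$, with $\mathcal F_1$ trivial, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Relations between random variables hold almost surely. A policy $x=(x_1,\dots,x_T)$ consists of finite-dimensional $\mathcal F_t$-measurable decisions $x_t$. It is *admissible*, written $x\in\mathcal P$, if $x(\omega)$ belongs to a given set $X(\omega)$.

Stage $t$ has two costs depending on $x_1,\dots,x_t$. The $\mathcal F_{t+1}$-measurable cost $f_t$ enters the order constraint of that stage, and the $\mathcal F_t$-measurable cost $g_t$ does not. Define

$$C_{T+1}=0,\qquad Z_t=f_t+C_{t+1},\qquad C_t=g_t+\mathbb E_t[Z_t].\tag{1}$$

We compare $Z_t$ with an integrable $\mathcal F_{t+1}$-measurable benchmark $V_t$, conditionally on $\mathcal F_t$. Let $r_t(Z_t)$ be the largest violation of the inequalities describing this comparison, as defined in Section 2. The problem is

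$$v=\min\big\{C_1(x):\ x\in\mathcal P,\quad r_t(Z_t(x))\le 0,\ \ t=1,\dots,T\big\}.\tag{2}$$

The alternative models have no order constraints. They minimize $L_1(x)$ over $\mathcal P$, where

$$L_{T+1}=0,\qquad Y_t=f_t+L_{t+1},\qquad L_t=g_t+\mathbb E_t[Y_t]+\Lambda_t(Y_t).\tag{3}$$

In [4], $\Lambda_t$ is a Lagrangian term such as $\mathbb E_t[u_t(Y)]-\mathbb E_t[u_t(V_t)]$. We also use penalty terms $\kappa_t[r_t(Y)]_+$ with finite $\mathcal F_t$-measurable weights $\kappa_t$.

Under the convexity, boundedness, integrability, and feasibility assumptions (H1)–(H3) of Section 3, both kinds of model are governed by one calmness condition (Q). It follows from strict feasibility, and it holds for finite polyhedral problems.

1. Problem (2) has the same value and the same optimal policies as some penalty model if and only if (Q) holds (Theorem 4.3). This covers the full order and needs no recourse assumption. The normalized weights have tails of order $o(1/\lambda)$, and no better rate holds in general.
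2. If (Q) holds and the order is imposed on compact sets, the Lagrangian terms of [4] can be used outside an event of arbitrarily small probability, still without a recourse assumption (Theorem 5.2(i)).
3. With compact sets and relatively complete recourse, the optimality conditions of [4] hold, for any $T$, if and only if (Q) holds (Theorem 5.2(ii) and Lemma 3.4).

Section 2 collects background and discusses earlier work. Section 3 states the assumptions and the basic properties of the models. Penalty models are treated in Section 4, and utility functions, measures of risk, and distortions in Section 5. Section 6 gives examples showing the limits of these relations.

## 2. Conditional stochastic orders and multipliers

Dentcheva and Ruszczyński identified utility functions [5], distortions [6], and coherent measures of risk [7] as multipliers of static dominance constraints. Their recent paper [8] gives subdifferential conditions for a constraint on a compact interval of levels. The time-consistent sequential comparison is due to Dentcheva, Ye, and Yi [9], and the nested Lagrangian used here comes from [4].

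For almost sure constraints, Rockafellar and Wets [14] showed that strict feasibility yields multipliers which may have singular, finitely additive parts. Integrable multipliers are obtained under recourse conditions; see [15] and Pennanen and Perkkiö [13]. Evstigneev and Flåm [10] construct multipliers as limits of approximate ones that are bounded in $\mathcal L_1$, and we borrow this idea.

The link between calmness and exact penalization is classical [1], and exact penalties for static dominance constraints appear in [12]. Applied to (2), the classical argument gives a penalty containing an essential supremum over all scenarios, which does not have the form (3). Our additional step is to dominate a whole sequence of approximate multipliers by one finite adapted process. This process supplies both the penalty weights and the stopping times used in Section 5.

We write $a_+=\max(a,0)$ and $a_-=(-a)_+$. For $\theta\in(0,1]$, the conditional Average Value at Risk is

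$$\operatorname{AVaR}_{t,\theta}[Y]=\inf_{\eta\in\mathbb R}\big\{\eta+\theta^{-1}\mathbb E_t[(Y-\eta)_+]\big\}=\frac1\theta\int_{1-\theta}^1F_{t,Y}^{-1}(p)\,dp,$$

where $F^{-1}_{t,Y}$ is the conditional quantile function; see [17]. At each stage we use either the *direct* or the *inverse* form of the order:

$$H_t(Y,\theta)=\mathbb E_t[(Y-\theta)_+]-\mathbb E_t[(V_t-\theta)_+],\qquad \theta\in\mathbb R,\tag{4}$$

$$H_t(Y,\theta)=\operatorname{AVaR}_{t,\theta}[Y]-\operatorname{AVaR}_{t,\theta}[V_t],\qquad \theta\in(0,1].\tag{5}$$

These quantities are computed from regular conditional distributions. They are therefore defined for all $\theta$ simultaneously on $\{\mathbb E_t[Y_+]<\infty\}$, with values in $[-\infty,\infty)$. Where $\mathbb E_t|Y|<\infty$, they are finite and continuous in $\theta$. Put $\ell_t(\theta)=1$ in case (4) and $\ell_t(\theta)=1/\theta$ in case (5).

Let $\Theta_t$ be an $\mathcal F_t$-measurable multifunction whose values are nonempty and closed in $\mathbb R$ or in $(0,1]$, respectively. It has a pointwise dense sequence of measurable selections $\theta_{t1},\theta_{t2},\dots$ [16, Theorem 14.5]. For conditionally integrable $Y$, define

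$$r_t(Y)=\sup_{\theta\in\Theta_t}H_t(Y,\theta)=\sup_jH_t(Y,\theta_{tj}).\tag{6}$$

When $\Theta_t$ is the whole parameter range, $r_t(Y)\le0$ is the *full* conditional increasing convex order. In the inverse form, $r_t$ is a law-invariant convex measure of risk, namely a conditional version of the adjusted Expected Shortfall of Burzoni, Munari, and Wang [2].

The mappings $H_t(\cdot,\theta)$ and $r_t$ are convex and nondecreasing. They are also *local*: their values on an event of $\mathcal F_t$ depend only on the argument on that event. For bounded $\mathcal F_t$-measurable $c\ge0$,

$$r_t(Y+c)\le r_t(Y)+c.\tag{7}$$

For a finite nonnegative measure $\mu$, we denote its mass by $|\mu|$ and write $H_t(Y,\mu)=\int H_t(Y,\theta)\,\mu(d\theta)$.

**Definition 2.1.** A *cut* at stage $t$ is a triple $(\mu,\zeta,\beta)$ with the following properties. The measure $\mu=\sum_ja_j\delta_{\theta_{tj}}$ is a finite sum with bounded $\mathcal F_t$-measurable coefficients $a_j\ge0$. The variable $\zeta\in\mathcal L_\infty(\mathcal F_{t+1})$ satisfies $0\le\zeta\le\int\ell_t\,d\mu$. Finally, $\beta\in\mathcal L_1(\mathcal F_t)$ and

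$$\mathbb E_t[\zeta Y]-\beta\le H_t(Y,\mu)\qquad\text{for all }Y\in\mathcal L_1(\mathcal F_{t+1}).\tag{8}$$

The cuts at a given stage form a convex cone.

**Lemma 2.2.** *Let $Z\in\mathcal L_1(\mathcal F_{t+1})$ and $\theta=\theta_{tj}$. Let $a\ge0$ be bounded and $\mathcal F_t$-measurable, with $|\theta|+\ell_t(\theta)$ bounded on $\{a>0\}$. Then there is a cut with $\mu=a\delta_\theta$ for which (8) is an equality at $Y=Z$.*

*Proof.* In the direct form, take $\zeta=a\mathbf 1_{\{Z>\theta\}}$ and $\beta=\theta\,\mathbb E_t[\zeta]+a\,\mathbb E_t[(V_t-\theta)_+]$.

In the inverse form, let $q$ be a conditional $(1-\theta)$-quantile of $Z$. Put $\chi=\mathbf 1_{\{Z>q\}}+c\mathbf 1_{\{Z=q\}}$, where the $\mathcal F_t$-measurable $c\in[0,1]$ is chosen so that $\mathbb E_t[\chi]=\theta$. On $\{\theta=1\}$ put $\chi=1$; there the assertion is immediate. For every $\eta$,

$$\theta^{-1}\mathbb E_t[\chi Y]\le\eta+\theta^{-1}\mathbb E_t[(Y-\eta)_+],$$

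with equality on $\{\theta<1\}$ for $Y=Z$ and $\eta=q$. Take $\zeta=a\chi/\theta$ and $\beta=a\operatorname{AVaR}_{t,\theta}[V_t]$. $\square$

We shall use two known results.

*Minimax theorem* [11, Theorem 2]. Let $\mathcal K$ be a compact convex set in a Hausdorff topological vector space, and let $\mathcal D$ be a convex set. If $\Psi:\mathcal K\times\mathcal D\to\mathbb R$ is convex and lower semicontinuous in its first argument and concave in its second, then $\min_{\mathcal K}\sup_{\mathcal D}\Psi=\sup_{\mathcal D}\min_{\mathcal K}\Psi$.

*Convex combinations* [3, Lemma A1.1]. For any sequence of finite nonnegative random variables $h_k$, there are $\tilde h_k\in\operatorname{conv}\{h_k,h_{k+1},\dots\}$ converging almost surely in $[0,\infty]$.

We call the $\tilde h_k$ *tail combinations*. Passing to tail combinations preserves existing almost sure limits. By a diagonal argument, the same coefficients can therefore serve countably many sequences.

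## 3. Properties of the multistage formulation

The following assumptions hold throughout.

**(H1)** The sets $X(\omega)$ are closed, convex, and contained in a fixed bounded set.

**(H2)** The costs $f_t,g_t$ are real-valued and convex in the decisions, and are measurable in $\omega$ as described in Section 1. They are integrable along each admissible policy, with an integrable lower bound that does not depend on the policy.

**(H3)** Problem (2) has a feasible policy.

The next two conditions are assumed only where stated.

**(Q)** *Calmness.* There are a constant $\Delta>0$ and finite $\mathcal F_t$-measurable variables $\varepsilon_t>0$ such that, for all $x\in\mathcal P$ and all numbers $\gamma\ge0$,

$$r_t(Z_t(x))\le\gamma\varepsilon_t\ \text{ for all }t\quad\Longrightarrow\quad C_1(x)\ge v-\Delta\gamma.\tag{9}$$

**(R)** *Relatively complete recourse.* For every $x\in\mathcal P$ and $2\le t\le T$, some $x^{[t]}\in\mathcal P$ agrees with $x$ before stage $t$ and satisfies the order constraints of stages $t,\dots,T$.

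**Lemma 3.1.** *The set $\mathcal P$ is convex and weakly compact in $\mathcal L_2$. The function $C_1$, and the functions $x\mapsto\mathbb E[\zeta Z_t(x)]$ with $0\le\zeta\in\mathcal L_\infty(\mathcal F_{t+1})$, are finite, convex, and weakly lower semicontinuous on $\mathcal P$. Problem (2) has an optimal policy.*

*Proof.* By (H1), $\mathcal P$ is convex, bounded, and closed in $\mathcal L_2$. We have

$$C_1=\mathbb E\sum_t(g_t+f_t),\qquad \mathbb E[\zeta Z_t]=\mathbb E\Big[\zeta\Big(f_t+\sum_{s>t}(g_s+f_s)\Big)\Big].$$

By (H2) and Fatou's lemma, these functions are finite, convex, and lower semicontinuous in norm. Hence they are weakly lower semicontinuous. By (6), (8), and Lemma 2.2, a policy $x\in\mathcal P$ is feasible exactly when $\mathbb E[\zeta Z_t(x)-\beta]\le0$ for every stage and every cut. The feasible set is thus weakly compact, and it is nonempty by (H3). $\square$

**Proposition 3.2.** *Condition (Q) holds in each of the following cases.*

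*(a) Some $\tilde x\in\mathcal P$ satisfies $r_t(Z_t(\tilde x))<0$ for all $t$. One may take $\varepsilon_t=-r_t(Z_t(\tilde x))$ and any positive $\Delta\ge C_1(\tilde x)-v$.*

*(b) The space $\Omega$ is finite, and the sets $X(\omega)$ and the costs are polyhedral. In this case $\Theta_t$ can be replaced by a finite subset without changing $r_t$.*

*Proof.* (a) If $x$ satisfies the premise of (9), then $(x+\gamma\tilde x)/(1+\gamma)$ is feasible by convexity. Therefore $(1+\gamma)v\le C_1(x)+\gamma C_1(\tilde x)$.

(b) Fix an atom of $\mathcal F_t$. In the direct form, $H_t(Y,\cdot)$ is convex between consecutive values of $V_t$. It is nondecreasing below the smallest value and nonincreasing above the largest. In the inverse form, partition $(0,1]$ by the conditional probabilities of all events. The function is affine in $1/\theta$ on each piece and constant on the first.

In both cases the supremum in (6) is attained in a finite subset of $\Theta_t$ independent of $Y$. With $\varepsilon_t=1$, minimizing $C_1$ under the premise of (9) is therefore a parametric linear program. Its value is a finite polyhedral convex function of $\gamma\ge0$, so it has a finite right derivative at zero. This gives (9). $\square$

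Case (a) requires no uniform margin. In the inverse form, it can hold for the full order.

**Definition 3.3.** Let $\kappa_t>0$ be finite $\mathcal F_t$-measurable weights. The *penalty model* is (3) with $\Lambda_t(Y)=\kappa_t[r_t(Y)]_+$.

If the sets $\Theta_t(\omega)$ are compact, let $\nu_t$ be finite nonnegative $\mathcal F_t$-measurable random measures on them, and let $\tau$ be a stopping time with values in $\{1,\dots,T+1\}$. The *mixed model* is (3) with

$$\Lambda_t(Y)=\begin{cases}H_t(Y,\nu_t)&\text{on }\{t<\tau\},\\ \kappa_t[r_t(Y)]_+&\text{on }\{t\ge\tau\}.\end{cases}\tag{10}$$

For $\tau\equiv T+1$ it is the *Lagrangian model*. In all models, $L_t=+\infty$ on $\{\mathbb E_t[(Y_t)_+]=\infty\}$. A model is *exact* if $L_1(x)\ge v$ for every $x\in\mathcal P$.

We regard the penalty model as the case $\tau\equiv1$. With $D_t=L_t-C_t$, the recursions (1) and (3) give

$$D_{T+1}=0,\qquad D_t=\mathbb E_t[D_{t+1}]+\Lambda_t(Z_t+D_{t+1}).\tag{11}$$

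In particular, $D_t\ge0$ and $Y_t\ge Z_t$ on $\{t\ge\tau\}$, so $r_t$ is evaluated only where its argument is conditionally integrable.

**Lemma 3.4.** *Suppose that one of these models is exact.*

*(a) We have $\min_{\mathcal P}L_1=v$. A feasible policy is optimal for (2) if and only if it minimizes $L_1$ over $\mathcal P$ and satisfies the complementarity conditions $\Lambda_t(Z_t)=0$, $t=1,\dots,T$. For such a policy, $L_t=C_t$ for all $t$.*

*(b) Condition (Q) holds.*

*Proof.* (a) For a feasible policy, $\Lambda_t(Z_t)\le0$. Monotonicity and backward induction show that both terms on the right of (11) are nonpositive. If the policy is optimal, exactness gives $L_1=C_1=v$. Whenever $D_t=0$, both terms vanish, so $D_{t+1}=0$ and $\Lambda_t(Z_t)=0$. Forward induction proves necessity. Conversely, complementarity gives $D_t=0$ by backward induction. A minimizer of $L_1$ satisfying it therefore has $C_1=v$.

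(b) Let $b_t=|\nu_t|$ on $\{t<\tau\}$ and $b_t=\kappa_t$ elsewhere. Then $\Lambda_t(Y)\le b_t[r_t(Y)]_+$ for integrable $Y$. Put

$$\varepsilon_0=1,\qquad \varepsilon_t=\frac{\varepsilon_{t-1}}{1+b_t},$$

and let $x$ satisfy the premise of (9). If $D_{t+1}\le c:=(T-t)\gamma\varepsilon_t$, then (7) and (11) yield

$$D_t\le c+b_t(\gamma\varepsilon_t+c)\le(T-t+1)\gamma\varepsilon_{t-1}.$$

Backward induction gives $D_1\le T\gamma$. Hence $C_1(x)\ge L_1(x)-T\gamma\ge v-T\gamma$. $\square$

If one optimal policy satisfies complementarity and minimizes $L_1$, then the minimum is $v$ and the model is exact. Exactness is thus equivalent to optimality conditions of the type stated in [4].

## 4. Relations between order-constraint problems and penalty problems

The first lemma provides a common majorant for approximate multipliers.

**Lemma 4.1.** *Let $m$ be a finite measure. Suppose $h_k\ge0$, $\int h_k\,dm\le\Delta$, and $h_k\to h$ almost everywhere. For every $\Delta'>\Delta$, there are a number $\delta>0$ and a finite measurable function $b$ such that*

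$$\sup_{\lambda>0}\lambda\, m(b>\lambda)\le\Delta',\qquad\lim_{\lambda\to\infty}\lambda\, m(b>\lambda)=0,$$

*and every set $\operatorname{conv}\{h_k,h_{k+1},\dots\}$ contains a function not exceeding $b-\delta$.*

*Proof.* Fatou's lemma gives $\int h\,dm\le\Delta$. The functions $e_k=(h_k-h)_+$ tend to zero almost everywhere and have integrals at most $\Delta$.

Starting with $N_0=1$ and $k_0=0$, choose $k_j$ and $N_j$ alternately. By bounded convergence, there is $k_j>k_{j-1}$ with

$$\int\min(e_{k_j},N_{j-1})\,dm\le2^{-j}.$$

The function $S_j=1+\sum_{i\le j}e_{k_i}/i$ is integrable. Hence there is $N_j\ge N_{j-1}+1$ such that $\lambda\,m(S_j>\lambda)\le2^{-j}$ for all $\lambda\ge N_j$.

Let $S=\lim_jS_j$. For $j\ge2$ and $N_{j-1}\le\lambda\le N_j$,

$$\begin{aligned}\lambda\,m(S>2\lambda)&\le\lambda\,m(S_{j-1}>\lambda)+\int\min(S-S_{j-1},\lambda)\,dm\\&\le2^{1-j}+\frac\Delta j+\sum_{i>j}\int\min(e_{k_i},N_{i-1})\,dm\ \le\ 3\cdot2^{-j}+\frac\Delta j.\end{aligned}$$

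Thus $S$ is finite almost everywhere, $\lambda\,m(S>\lambda)\to0$, and $c=\sup_{\lambda>0}\lambda\,m(S>\lambda)$ is finite.

Choose $\gamma\in(0,1)$ and $\delta>0$ with $\Delta/(1-\gamma)+\delta c/\gamma\le\Delta'$, and set $b=h+\delta S$. Both tail assertions follow from

$$m(b>\lambda)\le m\big(h>(1-\gamma)\lambda\big)+m\big(S>\gamma\lambda/\delta\big).$$

The harmonic series diverges. For each $k$ there are therefore finitely many numbers $w_j\in[0,\delta/j]$, $j\ge k$, with sum one. For them,

$$\sum_jw_jh_{k_j}\le h+\sum_jw_je_{k_j}\le h+\delta(S-1)=b-\delta.\qquad\square$$

**Lemma 4.2.** *Assume (Q) and let $\Delta'>\Delta$. There are a number $\delta>0$, finite adapted weights $\kappa_t>0$, and cuts $(\mu_t^k,\zeta_t^k,\beta_t^k)$, $k\ge1$, such that*

$$\sup_{\lambda>0}\ \lambda\sum_{t=1}^TP(\varepsilon_t\kappa_t>\lambda)\le\Delta',\qquad\lim_{\lambda\to\infty}\lambda\sum_{t=1}^TP(\varepsilon_t\kappa_t>\lambda)=0,\tag{12}$$

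$$C_1(x)+\sum_{t=1}^T\mathbb E\big[\zeta_t^kZ_t(x)-\beta_t^k\big]\ge v-\frac1k\qquad\text{for all }x\in\mathcal P,\tag{13}$$

$$|\mu_t^k|\le\kappa_t-\delta/\varepsilon_t.\tag{14}$$

*Proof.* Let $\mathcal D$ be the convex set of families $d=(\mu_t,\zeta_t,\beta_t)_{t\le T}$ of cuts with $\sum_t\mathbb E[\varepsilon_t|\mu_t|]\le\Delta$. Define

$$\Psi(x,d)=C_1(x)+\sum_t\mathbb E[\zeta_tZ_t(x)-\beta_t].$$

Fix $x\in\mathcal P$ and put

$$\gamma^*=\max_t\ \operatorname{ess\,sup}\frac{[r_t(Z_t(x))]_+}{\varepsilon_t}\in[0,\infty].$$

If $0<\gamma<\gamma^*$, there are $t$, $j$, and $A\in\mathcal F_t$ with $P(A)>0$ such that $H_t(Z_t(x),\theta_{tj})>\gamma\varepsilon_t$ on $A$. After shrinking $A$, we may assume that $1/\varepsilon_t+|\theta_{tj}|+\ell_t(\theta_{tj})$ is bounded on it. Apply Lemma 2.2 with $a=\Delta\mathbf 1_A/(\varepsilon_tP(A))$, and use zero cuts at the other stages. This gives $d\in\mathcal D$ with $\Psi(x,d)\ge C_1(x)+\Delta\gamma$. If $\gamma^*=0$, use $d=0$. In either case, (Q) implies

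$$\sup_{d\in\mathcal D}\Psi(x,d)\ge C_1(x)+\Delta\gamma^*\ge v.$$

Lemma 3.1 and the minimax theorem now provide $d^k\in\mathcal D$ satisfying (13). Tail combinations of the $d^k$ remain in $\mathcal D$ and satisfy (13). We may therefore assume that $h_k(t,\omega)=\varepsilon_t(\omega)|\mu_t^k(\omega)|$ converges almost surely for every $t$.

Apply Lemma 4.1 with $m$ equal to the product of counting measure on $\{1,\dots,T\}$ and $P$. The functions constructed in its proof are adapted, because the $h_k$ are. Set $\kappa_t=b(t,\cdot)/\varepsilon_t$ and pass to the tail combinations supplied by that lemma. Then (12)–(14) hold. $\square$

**Theorem 4.3.** *Assume (H1)–(H3). The sets $\Theta_t$ need not be compact, and (R) is not assumed. An exact penalty model exists if and only if (Q) holds.*

*If (Q) holds and $\Delta'>\Delta$, the weights can be chosen so that (12) holds, $\min_{\mathcal P}L_1=v$, and the minimizers of $L_1$ over $\mathcal P$ are precisely the optimal policies of (2).*

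*Proof.* Necessity is Lemma 3.4(b). Assume (Q), take the weights and cuts of Lemma 4.2, and fix $x\in\mathcal P$. By (8) and (14), with $0\cdot\infty=0$,

$$\mathbb E_t[\zeta_t^kZ_t]-\beta_t^k\le(\kappa_t-\delta/\varepsilon_t)[r_t(Z_t)]_+.$$

The right side does not depend on $k$. Substituting into (13) and letting $k\to\infty$, we obtain

$$C_1(x)+\sum_t\mathbb E\big[(\kappa_t-\delta/\varepsilon_t)[r_t(Z_t)]_+\big]\ge v.$$

In the penalty model $D_{t+1}\ge0$, so (11) gives $D_t\ge\mathbb E_t[D_{t+1}]+\kappa_t[r_t(Z_t)]_+$. Consequently,

$$L_1(x)\ge C_1(x)+\sum_t\mathbb E\big[\kappa_t[r_t(Z_t)]_+\big]\ge v+\delta\sum_t\mathbb E\Big[\frac{[r_t(Z_t)]_+}{\varepsilon_t}\Big].\tag{15}$$

The model is exact, so its minimum is $v$. By (15), every minimizer is feasible for (2). Since $L_1=C_1$ on feasible policies, the two solution sets coincide. $\square$

The converse statements in [4] require feasibility and complementarity to be checked separately. Here every solution of the nested problem solves (2). Moreover, the functional $r_t$ is given explicitly by the benchmark and $\Theta_t$, so only one scalar per node has to be determined.

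## 5. Relations to utility functions, measures of risk, and distortions

In this section each $\Theta_t(\omega)$ is a compact subset of $\mathbb R$ or of $(0,1]$. No uniformity in $\omega$ is required.

The Lagrangian terms have the interpretations found in [4–7]. In the direct form, Tonelli's theorem gives

$$H_t(Y,\nu_t)=\mathbb E_t[u_t(Y)]-\mathbb E_t[u_t(V_t)],\qquad u_t(z)=\int(z-\theta)_+\,\nu_t(d\theta),\tag{16}$$

where $u_t$ is a convex nondecreasing utility function. In the inverse form,

$$H_t(Y,\nu_t)=|\nu_t|\big(\varrho_t[Y]-\varrho_t[V_t]\big)=\int_0^1\big(F_{t,Y}^{-1}-F_{t,V_t}^{-1}\big)\,dw_t.\tag{17}$$

Here $\varrho_t=|\nu_t|^{-1}\int\operatorname{AVaR}_{t,\theta}\,\nu_t(d\theta)$ is a conditional spectral measure of risk, with $\varrho_t=\mathbb E_t$ where $\nu_t=0$. The function $w_t(p)=\int\theta^{-1}(p-1+\theta)_+\,\nu_t(d\theta)$ is a convex nondecreasing distortion.

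Assume (Q), take the weights of Lemma 4.2, and put

$$K_t=\kappa_t\max_{\theta\in\Theta_t}\ell_t(\theta).$$

This variable is finite and $\mathcal F_t$-measurable. Let $\mathcal T_t$ be the set of stopping times $\tau$ with values in $\{t,\dots,T+1\}$ for which $K_s\mathbf 1_{\{s<\tau\}}$ is bounded for $s=t,\dots,T$. Fix an optimal policy $\hat x$ and write $\hat Z_t=Z_t(\hat x)$.

**Lemma 5.1.** *There are finite nonnegative $\mathcal F_t$-measurable random measures $\mu_t$ on $\Theta_t$, and $\mathcal F_{t+1}$-measurable variables $\zeta_t\in[0,K_t]$, with the following properties.*

*(a) If $Y$ is $\mathcal F_{t+1}$-measurable and $\mathbb E[Y_-]<\infty$, then on $\{\mathbb E_t[Y_+]<\infty\}$,*

$$\mathbb E_t[\zeta_t(Y-\hat Z_t)]\le H_t(Y,\mu_t).\tag{18}$$

*(b) For every $x\in\mathcal P$ and $\tau\in\mathcal T_1$,*

$$C_1(x)+\sum_t\mathbb E[p_t]\ge v,\qquad p_t=\begin{cases}\zeta_t(Z_t(x)-\hat Z_t)&\text{on }\{t<\tau\},\\ \kappa_t[r_t(Z_t(x))]_+&\text{on }\{t\ge\tau\}.\end{cases}\tag{19}$$

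*Proof.* Take the cuts of Lemma 4.2 and set $e_t^k=\beta_t^k-\mathbb E_t[\zeta_t^k\hat Z_t]$. Feasibility of $\hat x$ and (8) give $e_t^k\ge0$. Inequality (13) at $\hat x$ gives $\sum_t\mathbb E[e_t^k]\le1/k$. Also $0\le\zeta_t^k\le K_t$.

Choose countably many nonnegative functions $\varphi_i$ with dense linear span in $C_0(\mathbb R)$. After passing to tail combinations, all the sequences $\zeta_t^k$, $e_t^k$, and $\int\varphi_i\,d\mu_t^k$ converge almost surely. Let $\zeta_t=\lim_k\zeta_t^k$. By Fatou's lemma, $e_t^k\to0$.

For almost every $\omega$, the measures $\mu_t^k(\omega)$ have bounded masses and lie on the compact set $\Theta_t(\omega)$. Convergence of the integrals of the $\varphi_i$ therefore implies weak convergence to a finite measure $\mu_t(\omega)$ on that set. Integrals of continuous functions against $\mu_t$ are limits of $\mathcal F_t$-measurable variables, so $\mu_t$ is an $\mathcal F_t$-measurable random measure.

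For integrable $Y$, inequality (8) reads

$$\mathbb E_t[\zeta_t^k(Y-\hat Z_t)]-e_t^k\le H_t(Y,\mu_t^k).$$

The left side converges by conditional dominated convergence on each event $\{K_t\le N\}$. The right side converges because $H_t(Y,\cdot)$ is continuous. This proves (18) for integrable $Y$. For general $Y$, apply it to $\min(Y,n)$, bound the right side by $H_t(Y,\mu_t)$, and use monotone convergence on the left.

Finally, $\{t<\tau\}\in\mathcal F_t$ and $e_t^k\ge0$, so (8) and (14) give

$$\mathbb E[\zeta_t^kZ_t-\beta_t^k]\le\mathbb E\big[\mathbf 1_{\{t<\tau\}}\zeta_t^k(Z_t-\hat Z_t)\big]+\mathbb E\big[\mathbf 1_{\{t\ge\tau\}}\kappa_t[r_t(Z_t)]_+\big].$$

The $\zeta_t^k$ are uniformly bounded on $\{t<\tau\}$. Substitution into (13) and dominated convergence yield (19). $\square$

**Theorem 5.2.** *Assume (H1)–(H3), and let the sets $\Theta_t(\omega)$ be compact. If (Q) holds, there are measures $\nu_t$ and weights $\kappa_t$ with the following properties.*

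*(i) For every $\alpha>0$, there is a stopping time $\tau$ with $P(\tau\le T)\le\alpha$ for which the mixed model (10) is exact. The measures and weights do not depend on $\alpha$.*

*(ii) If (R) holds, or if $\Omega$ is finite, the Lagrangian model is exact. Thus a feasible policy is optimal for (2) if and only if it minimizes the nested objective with terms (16) or (17) and satisfies $H_t(Z_t,\nu_t)=0$ for all $t$.*

*Conversely, the existence of an exact mixed or Lagrangian model implies (Q).*

*Proof.* By Lemma 3.4, only the assertions of exactness need proof. With the objects of Lemma 5.1, define

$$M_1=1,\qquad M_{t+1}=M_t+\zeta_t,\qquad\nu_t=\mu_t/M_t.$$

Both $M_t$ and $\nu_t$ are $\mathcal F_t$-measurable.

*Step 1: the mixed model is exact for every $\tau\in\mathcal T_1$.* Fix $x\in\mathcal P$. The process $\bar M_t=M_{\min(t,\tau)}$ is bounded and at least one. We show by backward induction that $(D_t)_-$ is integrable and

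$$\bar M_tD_t\ge\mathbb E_t\big[\bar M_{t+1}D_{t+1}+p_t\big].\tag{20}$$

Suppose $(D_{t+1})_-$ is integrable. Where $\mathbb E_t[(Y_t)_+]=\infty$, the left side of (20) is $+\infty$, so we work on the complementary event.

On $\{t\ge\tau\}$ we have $D_{t+1}\ge0$, $\bar M_{t+1}=\bar M_t\ge1$, and $\Lambda_t(Z_t+D_{t+1})\ge p_t\ge0$. Thus (20) follows from (11). On $\{t<\tau\}$, relations (11) and (18) give

$$\begin{aligned}M_tD_t&=M_t\mathbb E_t[D_{t+1}]+H_t(Z_t+D_{t+1},\mu_t)\\&\ge\mathbb E_t\big[(M_t+\zeta_t)D_{t+1}+\zeta_t(Z_t-\hat Z_t)\big],\end{aligned}$$

which is again (20). The right side of (20) has an integrable negative part, and hence so does $D_t$. This completes the induction.

Taking expectations in (20) gives $D_1\ge\sum_t\mathbb E[p_t]$. By (19), $L_1(x)\ge v$.

For (i), let $\tau$ be the first $t$ with $K_t>N$, and $\tau=T+1$ if there is none. Then $\tau\in\mathcal T_1$, and $P(\tau\le T)\to0$ as $N\to\infty$. If $\Omega$ is finite, $\tau\equiv T+1$ for large $N$, which proves (ii) in that case.

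*Step 2: switching to a feasible continuation.* Assume (R) and fix $x\in\mathcal P$. From now on, $L_t$ denotes its value process in the Lagrangian model. We must prove $L_1\ge v$, so we may assume $L_1<\infty$. Forward induction in (3) then gives $L_t<\infty$ and $\mathbb E_t[(L_{t+1})_+]<\infty$ for every $t$. We have $L_t=\Phi_t(L_{t+1})$, where

$$\Phi_t(W)=g_t(x)+\mathbb E_t[f_t(x)+W]+H_t(f_t(x)+W,\nu_t).$$

This mapping is nondecreasing, and

$$W_n\downarrow W,\quad\mathbb E_t[(W_1)_+]<\infty\quad\Longrightarrow\quad\Phi_t(W_n)\downarrow\Phi_t(W).\tag{21}$$

Indeed, conditional monotone convergence applies to the expectation and to the shortfalls $\mathbb E_t[(f_t+W_n-\eta)_+]$. It applies first for rational $\eta$, and then for all $\eta$ by Lipschitz continuity. Decreasing limits commute with the infimum defining AVaR. Hence $H_t(f_t+W_n,\theta)\downarrow H_t(f_t+W,\theta)$ for all $\theta$. These functions are bounded above on the compact set $\Theta_t$, so their $\nu_t$-integrals converge.

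Take $x^{[2]},\dots,x^{[T]}$ from (R), and put $x^{[1]}=\hat x$, $x^{[T+1]}=x$, and $c_t=C_t(x^{[t]})$. For a stopping time $\sigma$, let $x^\sigma=x^{[t]}$ on $\{\sigma=t\}$. This policy is adapted, because

$$x_s^\sigma=\sum_{t\le s}\mathbf 1_{\{\sigma=t\}}x_s^{[t]}+\mathbf 1_{\{\sigma>s\}}x_s,$$

and it takes values in $X(\omega)$. Let $L_t^\sigma$ be its value process in the mixed model with stopping time $\sigma$. By locality,

$$L_t^\sigma=c_t\ \text{ on }\{\sigma=t\},\qquad L_t^\sigma=\Phi_t(L_{t+1}^\sigma)\ \text{ on }\{\sigma>t\}.$$

*Step 3: removing the switch.* We claim that for each $t$ there are $\sigma_n\in\mathcal T_t$ with

$$L_t^{\sigma_n}\le(L_t)_++|c_t|+1,\qquad\limsup_nL_t^{\sigma_n}\le L_t.\tag{22}$$

For $t=T+1$, take $\sigma_n\equiv T+1$. Suppose $\sigma_n\in\mathcal T_{t+1}$ satisfy the claim at stage $t+1$. Apply (21) to

$$W_n=\max\Big(L_{t+1},\ \sup_{j\ge n}L_{t+1}^{\sigma_j}\Big).$$

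This gives $\limsup_nL_t^{\sigma_n}\le L_t$. For each $i$, we can therefore choose $n(i)$ and $N_i$ so that

$$B_i=\big\{L_t^{\sigma_{n(i)}}>\max(L_t,-i)+1/i\big\}\cup\{K_t>N_i\}\in\mathcal F_t$$

has probability at most $2^{-i}$.

Set $\sigma_i'=t$ on $B_i$ and $\sigma_i'=\sigma_{n(i)}$ elsewhere. Then $\sigma_i'\in\mathcal T_t$. By locality, $L_t^{\sigma_i'}$ equals $c_t$ on $B_i$ and $L_t^{\sigma_{n(i)}}$ elsewhere. This gives the first inequality in (22), and the Borel–Cantelli lemma gives the second.

At $t=1$, Step 1 shows that $L_1^{\sigma_n}\ge v$. By (22), $L_1\ge v$. $\square$

**The two-stage case.** To recover the setting of [4], take $T=2$ and $f_1=g_2=0$. Let $g_1$ be the first-stage cost of that paper, and let $f_2$ be the sum of its two later costs. Let $V_2$ be its total benchmark and $V_1=\mathbb E_2[V_2]$. The sets $\Theta_t$ are its sets $I$ in the direct form and its sets $1-J$ in the inverse form.

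Assumption (A2) of [4], applied to every $x_1$ in the first-stage set $\mathcal X_1$, gives (H1) and (R). Assumptions (A3) and (A4) give (H3) and, by Proposition 3.2, condition (Q). In (A4)(a) we take the costs to be polyhedral, as in (A3)(a).

The lower bound in (H2) is no additional restriction. Let $\phi(x_1,\omega)$ be the minimum of the second-stage cost of [4], with the order constraint omitted. It is convex in $x_1$ and, by (A1) there, integrable at each point of $\mathcal X_1$. Choose a simplex in $\mathcal X_1$, with vertices $z_i$, that is a relative neighborhood of a point $x^0\in\operatorname{ri}\mathcal X_1$. For a small $c>0$, it contains $x^0-c(x_1-x^0)$ for all $x_1\in\mathcal X_1$. Convexity gives

$$c\,\phi(x_1)\ge(1+c)\phi(x^0)-\max_i\phi(z_i).$$

The terminal cost has an integrable bound by (A1).

Finally, second-stage minimizers can be selected measurably [16, Theorem 14.37]. The first-stage constraint is monotone in the recourse value, and the first-stage objectives are strictly monotone in it. The policy and recourse-function formulations therefore have the same solutions. Thus Theorem 5.2(ii), with (16) and (17), yields Theorems 4.2, 5.3, and 6.3 of [4]. It also shows that the multipliers can be chosen measurably and can serve all optimal policies at once.

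## 6. Sharpness of the relations

Both examples have $T=2$ and use the inverse form. The variable $\xi$ generates $\mathcal F_2$, takes values in $(0,1]$, and has essential infimum zero. An independent standard normal variable $G$ is revealed at the end.

**Example 6.1 (recourse and the size of the weights).** Let $x_1=x_2=a\in[-1,1]$ and $\Theta_1=\Theta_2=\{1/2\}$. Put

$$g_1=-2x_1,\quad f_1=g_2=0,\quad f_2=x_2+G,\quad V_1=\xi,\quad V_2=\xi+G.$$

Then $C_1=-a$, $r_2(Z_2)=a-\xi$, and $r_1(Z_1)=a-\operatorname{AVaR}_{1,1/2}[\xi]$. The feasible decisions are $a\le0$, and $v=0$. The policy $a=-1$ is strictly feasible, and (Q) holds with $\varepsilon_t=\Delta=1$.

At the solution $a=0$, both constraints are strict almost surely. Complementarity forces $\nu_1=\nu_2=0$ in an exact Lagrangian model. But then $L_1=-a$, which contradicts exactness. Hence one cannot take $\alpha=0$ in Theorem 5.2(i).

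Suppose next that a penalty model has an integrable weight $\kappa_2$. As $a\downarrow0$,

$$\mathbb E[\kappa_2(a-\xi)_+]\le a\,\mathbb E\big[\kappa_2\mathbf 1_{\{\xi<a\}}\big]=o(a).$$

Since $Y_1=a+\kappa_2(a-\xi)_+\ge0$, we have $\operatorname{AVaR}_{1,1/2}[Y_1]\le2\mathbb E[Y_1]\to0$. The first-stage penalty therefore vanishes for small $a>0$, and $L_1=-a+o(a)<0$. Thus no exact penalty model has integrable weights.

The rate in (12) is also optimal. Let $\psi(\lambda)>0$ be any function tending to zero at infinity. Choose $\lambda_j\ge j$ such that $\psi\le2^{-j}$ on $[\lambda_j,\infty)$. Give $\xi$ mass $\pi_j=2^{-j}/\lambda_j$ at $1/j$ for $j\ge2$, and the remaining mass at $1$.

Suppose that $\lambda P(\kappa_2>\lambda)=O(\psi(\lambda))$, and let $k_j$ be the value of $\kappa_2$ on $\{\xi=1/j\}$. If $k_j\le2\lambda_j$, then $\pi_jk_j\le2^{1-j}$. Otherwise,

$$\pi_jk_j\le k_jP(\kappa_2>k_j/2)=O(2^{-j}).$$

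So $\kappa_2$ is integrable, and the model is not exact.

The requirement $\Delta'>\Delta$ in Theorem 4.3 is needed already for $T=1$. Take $g_1=-2a$, $f_1=a$, $V_1=0$, and $a\in[-1,1]$, so that (Q) holds with $\varepsilon_1=\Delta=1$. The solution sets coincide only if $\kappa_1>1$, and the supremum in (12) equals $\kappa_1$.

**Example 6.2 (the full order).** Let $x_1=(a,b)\in[-1,1]^2$, $x_2=y\in[0,1]$, and $\Theta_1=\Theta_2=(0,1]$. Put

$$g_1=-2a-b/2,\qquad f_1=a,\qquad V_1=0,$$

$$g_2=0,\qquad f_2=y+(2+b-y)G,\qquad V_2=2+(2+\xi)G.$$

This is an instance of (2), though not of the narrower format of [4].

The Average Value at Risk of $G$ ranges over $[0,\infty)$. Hence $r_2(Z_2)=y-2$ if $y\ge b-\xi$, and $r_2(Z_2)=+\infty$ otherwise. Also $r_1(Z_1)=\operatorname{ess\,sup}(a+y)$. Condition (R) holds with $y=1$, and $(a,b,y)=(-1,0,0)$ is strictly feasible. Feasibility implies $-a\ge b_+$, so

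$$C_1=-a-b/2+\mathbb E[y]\ge0.$$

The zero policy is therefore optimal, with $\hat Z_1=0$ and $\hat Z_2=2G$.

Consider (3) with $\Lambda_2(Y)=U(Y)-U(V_2)$ and $U(V_2)$ finite. At each node, allow $U$ to be either an expected convex nondecreasing utility, or a nonnegative multiple of a translation-equivariant measure of risk consistent with the order. A zero multiple means the zero term. Let $\Lambda_1$ be any nondecreasing term that is nonpositive on feasible costs.

If this model were exact, the proof of Lemma 3.4(a) would give $\Lambda_t(\hat Z_t)=0$. Now $\hat Z_2+2$ is conditionally smaller than $V_2$ in the increasing convex order. The equality $U(\hat Z_2)=U(V_2)$ therefore forces the multiple to vanish or, since $G$ has full support, the utility to be constant. In either case $\Lambda_2\equiv0$. The policy $(0,1,0)$ then has $Y_1=0=\hat Z_1$ and $L_1=-1/2<v$, a contradiction.

Thus compactness of the sets $\Theta_t$ cannot be omitted from Theorem 5.2(ii), even under strict feasibility and with these larger classes of multipliers.

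In conclusion, under (H1)–(H3), calmness is exactly the condition under which sequential order constraints can be replaced by an exact nested penalty model. Compactness of the sets $\Theta_t$ and relatively complete recourse allow the penalties to be replaced in turn by utility, spectral risk, or distortion terms. When either of these two properties fails, no exact Lagrangian model need exist, while Theorem 4.3 continues to apply.
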